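# Horn Revision by Trimming Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

In theory revision, a learner is handed a formula that is a few edits away from an unknown target, and must identify the target with few queries. Goldsmith and Sloan (2005) proved that depth-1 acyclic Horn formulas can be revised, under deletions and additions to clause bodies, with $O(d\,m^3\log n)$ membership and equivalence queries. Here $d$ is the number of edits, $m$ the number of clauses and $n$ the number of variables. We give a short, self-contained proof. It runs the standard Horn learning algorithm and greedily deletes blocks of variables from negative examples before storing them. The query count makes no use of acyclicity, so the same bound holds for all Horn formulas. The theorem of Goldsmith and Sloan on formulas with unique heads also follows, with a smaller bound.

**Keywords:** theory revision, Horn formulas, query learning, exact learning

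## 1. Introduction

Learning a large formula from scratch takes many queries. If a nearly correct version is available, one would like to pay mainly for its errors. An *efficient revision algorithm* does this: its cost is polynomial in the number of edits separating the initial formula from the target, and polylogarithmic in the number of variables. For Horn formulas, polynomial dependence on the number of clauses is also permitted.

Angluin et al. (1992) showed how to learn Horn formulas from scratch. Goldsmith et al. (2004) adapted that algorithm to revision when every edit is a deletion. Goldsmith and Sloan (2005) handled additions for two subclasses of Horn formulas, building on the monotone DNF algorithm of Goldsmith et al. (2002), and left the unrestricted class open. We prove both of their theorems by one argument, which also covers the unrestricted class under their edit operations.

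### 1.1 Revision with Queries

We work in the model of Angluin (1988). A *membership query* $\mathrm{MQ}(x)$ returns the value of the target on the instance $x$. An *equivalence query* $\mathrm{EQ}(G)$ either confirms that the hypothesis $G$ is equivalent to the target or returns a *counterexample*, an instance on which they differ. All algorithms below are deterministic, run in polynomial time, and use Horn hypotheses.

### 1.2 Classes of Horn Formulas Considered

#### 1.2.1 Depth-1 Acyclic Horn

Our main subject is the $O(d\,m^3\log n)$ bound in Theorem 5 of Goldsmith and Sloan (2005). Their algorithm associates each counterexample with a head and then looks for added variables by binary search. A counterexample may falsify several target clauses, so the search can return a variable of the wrong clause, called a pivot, and must then restart. The analysis maintains a changing relation between hypothesis clauses and target clauses, together with a budget of remaining edits.

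We never search for the additions or decide which clause an example belongs to. We only delete variables from a negative example, and choose the clause *afterwards*, in the analysis. Any target clause falsified at the end was falsified all along, so every attempted deletion that missed its body succeeded. This observation removes the need for head association, pivots, the clause relation and the running budget.

The components have clear precedents. The main loop and the invariant in Lemma 2 are those of Angluin et al. (1992). Restricting that loop to the initial heads, and cutting examples down against the initial bodies, come from Goldsmith et al. (2004). Shrinking an example by trying to delete each of $2k$ blocks is the method of Abasi et al. (2014, Lemma 6) for finding a short term of a monotone DNF. Our contribution is to apply it outside each initial body in turn, and to show that one such sweep works for every clause that remains falsified (Lemma 1). We prove everything we use from these papers.

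Our hypotheses can be kept depth-1 acyclic. Unlike those of Goldsmith and Sloan, they may receive positive counterexamples and may have up to $m(m+1)$ clauses. On the other hand, we do not need the assumption, used in their Proposition 1, that no head of the initial formula occurs in a target body.

#### 1.2.2 Unique Heads

For definite Horn formulas with unique heads, Theorem 8 of Goldsmith and Sloan (2005) gives $O(m^5+d\,m^3+d\log n)$ queries, using the deletions-only algorithm as a subroutine. We obtain $O(d\,m^3+d\log n)$ without that subroutine.

### 1.3 Overview of the Rest of the Paper

Section 2 fixes the model and presents the trimming procedure. Section 3 proves the main theorem, Section 4 treats unique heads, and Section 5 lists some remaining questions.

## 2. Preliminaries

Let $X$ be a set of $n\ge2$ variables, and put $L=\lceil\log_2 n\rceil$. We identify an *instance* with the set of variables it makes true. An instance is *positive* if it satisfies the target and *negative* otherwise.

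A *Horn clause* $T\to h$ has a *body* $T\subseteq X$ and a *head* $h\in X\cup\{\mathbf F\}$. An instance $x$ *falsifies* it when $T\subseteq x$ and $h\notin x$. No instance contains $\mathbf F$. If two instances satisfy a Horn clause, then so does their intersection: if the intersection contains the body, both instances contain the head.

A *Horn formula* is a conjunction of Horn clauses. It is *definite* if no head is $\mathbf F$, and has *unique heads* if its heads are distinct. A variable $v$ is a *fact* if $\emptyset\to v$ is one of the clauses.

Draw an edge from each body variable of each clause to that clause's head. The formula is *depth-1 acyclic* if this graph is acyclic and has no directed path with two edges. In such a formula, any variable occurring both as a head and in a body is a fact. Hence the function it computes is *unate*, that is, nondecreasing or nonincreasing in each variable. Indeed, it is nondecreasing in each fact, and every other variable occurs with at most one sign.

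### 2.1 Revision

We use the edit operations of Goldsmith and Sloan (2005). A *deletion* fixes one occurrence of a variable to a constant, thereby removing a body variable, replacing a head by $\mathbf F$, or removing a clause. An *addition* puts a variable into a body. The *revision distance* $d$ is the least number of edits that turn the initial formula into a formula for the target. The learner does not know $d$. One equivalence query settles the case $d=0$, so we assume $d\ge1$.

Write the initial formula, and a formula for the target obtained from it by $d$ edits, as
$$\varphi=\bigwedge_{i=1}^m(B_i\to g_i),\qquad \psi=\bigwedge_{i\in I}(T_i\to h_i),\qquad I\subseteq\{1,\dots,m\}.$$
Here target clause $i$ comes from initial clause $i$, and tautologies are omitted from $\psi$. Let $H$ be the set of variables that occur as heads in $\varphi$, so $|H|\le m$. For every $i\in I$,
$$h_i\in H\cup\{\mathbf F\},\qquad |T_i\setminus B_i|\le d,\qquad |B_i\setminus T_i|\le d. \tag{1}$$

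The main query bound uses only (1). It therefore also holds if a clause may acquire a head from $H$, as happens in the example in Section 3.2 of Goldsmith and Sloan (2005).

The first condition in (1) has an immediate consequence:

> $(*)$ If $y\subseteq x$ and $y\cap H=x\cap H$, then $x$ falsifies every target clause that $y$ falsifies.

### 2.2 Trimming a Negative Instance

Call a negative instance $y$ *tight* if
$$y\subseteq B_i\cup T_i\cup H\quad\text{for every target clause } i \text{ that } y \text{ falsifies.}$$
Algorithm 1 makes a negative instance tight. Its parameter $k$ is a guessed upper bound on $d$.

**Algorithm 1** TRIM$(x,k)$.

```
1: for i = 1, ..., m do                                      {pass i}
2:    for t = 1, ..., L do                                   {round t}
3:       split x \ (B_i ∪ H) into 2k blocks, possibly empty,
            whose sizes differ by at most 1
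4:       for each block D in turn do
5:          if MQ(x \ D) = 0 then x := x \ D
6: return x
```

**Lemma 1** *If $x$ is negative and $k\ge d$, then* TRIM$(x,k)$ *makes $2kmL$ queries and returns a tight instance $y\subseteq x$ with $y\cap H=x\cap H$.*

**Proof** The current instance stays negative and loses only variables outside $H$, so only tightness needs proof. Suppose the output $y$ falsifies target clause $i$. By $(*)$, the current instance falsified that clause throughout the run. Consequently every tested block disjoint from $T_i$ was deleted.

Consider pass $i$. Its blocks avoid $B_i$, so by (1) at most $k$ of the $2k$ blocks in a round meet $T_i$, and only these can survive. It follows that the blocks of round $t$ have size at most $2^{L-t}$. This holds for $t=1$ because $n\le2^L$. If it holds for some $t<L$, then at most $k\,2^{L-t}=2k\cdot2^{L-t-1}$ variables remain to be split in round $t+1$.

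In round $L$, then, each block has at most one element, and only blocks meeting $T_i$ survive. Thus $y\setminus(B_i\cup H)\subseteq T_i$. ∎

## 3. Depth-1 Acyclic and General Horn Formulas

We give the algorithm and its analysis in Section 3.1, and an example in Section 3.2.

### 3.1 Algorithm and Analysis

Algorithm 2 keeps a list $s_1,s_2,\dots$ of negative instances, which serve as clause bodies. Each is given every head in $H\cup\{\mathbf F\}$ that has not been refuted. An entry is trimmed when it is created and whenever it loses a variable of $H$.

**Algorithm 2** REVISE$(\varphi,k)$.

```
1: start with an empty list and Z := ∅
2: loop
3:    G := the conjunction of all clauses s_j → h, with s_j in the list
         and h ∈ (H ∪ {F}) \ s_j, that every member of Z satisfies
4:    ask EQ(G); if it is correct, return G; else let x be the counterexample
5:    if x falsifies G then add x to Z                       {x is positive}
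6:    else if some j has s_j ⊄ x and MQ(s_j ∩ x) = 0, take the least such j:
7:       if s_j ∩ H ⊆ x then s_j := s_j ∩ x
8:       else s_j := TRIM(s_j ∩ x, k)
9:    else append TRIM(x, k) to the list
```

In Line 6, the first condition means that $s_j\setminus x\ne\emptyset$. The next two lemmas bound the length of the list and the number of changes to it. Both assume $k\ge d$, and they use TRIM only through the description of its output in Lemma 1.

**Lemma 2** *The list never has more than $m$ entries.*

**Proof** We show that the following invariant holds: *if $p<j$, then $s_j$ satisfies every target clause whose body is contained in $s_p$.* This suffices, because each entry is negative and so falsifies a target clause, which by the invariant no later entry falsifies.

Suppose the negative counterexample $x$ changes or creates $s_j$. Shrinking the earlier entry of a pair preserves the invariant for that pair. So fix $p<j$ and a target clause $T\to h$ with $T\subseteq s_p$.

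Assume that $x$ falsifies this clause. Then so does $s_p\cap x$, and since Line 6 passed over $p$, we must have $s_p\subseteq x$. Thus $x$ falsifies $s_p\to h$. But the target implies $s_p\to h$, so that clause belongs to $G$, and a negative counterexample satisfies $G$. This is a contradiction.

Hence $x$ satisfies $T\to h$. If $s_j$ already existed, it satisfies the clause by the invariant, and so does $s_j\cap x$. By $(*)$, the clause is still satisfied after trimming. ∎

**Lemma 3** REVISE$(\varphi,k)$ *identifies the target after at most $m(m+1)$ calls to* TRIM *and at most $2m(m+1)^2(d+1)+1$ other queries.*

**Proof** Entries only shrink, so each is trimmed at most $1+|H|\le m+1$ times. With Lemma 2, this bounds the number of calls.

Let $y_0\supsetneq y_1\supsetneq\dots\supsetneq y_r$ be successive values of one entry, where $y_0$ comes from TRIM and the others from Line 7. They all agree on $H$. The negative instance $y_r$ falsifies some target clause $i$, and by $(*)$ so does $y_0$. Since $y_0$ is tight,
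$$T_i\subseteq y_r\subseteq y_0\subseteq B_i\cup T_i\cup H.$$
Therefore $y_0\setminus y_r\subseteq B_i\setminus T_i$, and $r\le d$ by (1). Over the whole run, the entries thus receive at most $N=m(m+1)(d+1)$ values.

Each negative counterexample produces one of these values, at a cost of one equivalence query and at most $m$ membership queries in Line 6. Each positive counterexample permanently excludes a clause of $G$, and at most $(m+1)N$ different clauses ever appear in $G$. So the loop ends within $2(m+1)N+1$ queries outside TRIM. It can end only with a correct hypothesis. ∎

The next lemma is needed only to keep the hypotheses inside the depth-1 class. It uses the familiar four-point certificate that a function is not unate (see Arias et al., 2006).

**Lemma 4** *Suppose the target has a depth-1 acyclic Horn formula. An equivalence query with a Horn hypothesis $G$ can then be simulated in polynomial time, either by one equivalence query with a depth-1 acyclic Horn formula equivalent to $G$, or by four membership queries.*

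**Proof** Delete literals from the clauses of $G$, one at a time, as long as $G$ implies the shortened clause. This preserves equivalence. When no deletion is possible, each literal $\ell$ of each clause is the only true literal of that clause in some model of $G$. Flipping $\ell$ in that model falsifies $G$. The implication tests and these models are instances of Horn satisfiability, which forward chaining solves in polynomial time.

If no variable now occurs with both signs, the formula is depth-1 acyclic, and we submit it. Otherwise some variable $v$ gives two pairs of instances: switching $v$ on raises the value of $G$ in one pair and lowers it in the other. The target is unate, so it differs from $G$ on one of these four instances. Membership queries find that counterexample. ∎

**Theorem 5** *Horn formulas with $m$ clauses over $n$ variables can be revised in polynomial time with $O(d\,m^3\log n)$ queries, where $d$ is the unknown revision distance. For depth-1 acyclic Horn formulas, the same bound holds with every hypothesis, and the output, depth-1 acyclic.*

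**Proof** By Lemmas 1 and 3, there is an absolute constant $C$ such that REVISE$(\varphi,k)$ succeeds within $Ckm^3L$ queries whenever $k\ge d$. Run it for $k=1,2,4,\dots$, abandoning any run that would exceed this allowance. A formula returned by any run has been confirmed by an equivalence query. The last value of $k$ is less than $2d$, so the total is less than $4Cdm^3L$ queries. The work between queries is polynomial. In the depth-1 case, simulate each equivalence query by Lemma 4, which costs at most a factor of four, and output the formula that is accepted. ∎

### 3.2 An Example Run of REVISE

Name the variables $1,\dots,6$, and abbreviate a set such as $\{1,2\}$ to $12$. Take
$$\varphi=(12\to5)\wedge(23\to6),\qquad \psi=(1\to5)\wedge(234\to6),$$
so that $H=56$. With $k=2$, every block has at most one element. One possible sequence of counterexamples is as follows.

1. The negative counterexample $1234$ falsifies both target clauses. Pass 1 of TRIM deletes $3$ and $4$, and pass 2 cannot delete $1$. We store $s_1=12$.
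2. The negative counterexample $13$ reduces $s_1$ to $1$ in Line 7.
3. The positive counterexample $15$ excludes $1\to6$ and $1\to\mathbf F$.
4. The negative counterexample $12345$ contains $s_1$, so it starts a new entry. Pass 1 deletes nothing, and pass 2 deletes $1$. We store $s_2=2345$.
5. The negative counterexample $234$ reduces $s_2$ to $234$. A variable of $H$ was lost, so TRIM is called, and it changes nothing.
6. The positive counterexample $2346$ excludes $234\to5$ and $234\to\mathbf F$, leaving $G=\psi$.

## 4. Definite Horn Formulas with Unique Heads

Now let $\varphi$ and its revision $\psi$ be definite with unique heads, so that $h_i=g_i$ for $i\in I$. As Goldsmith and Sloan (2005) observed, the additions can then be located in advance. Doing so makes trimming cheaper.

**Lemma 6** *The set $I$ and the sets $W_i=B_i\cup T_i\cup H$, for $i\in I$, can be found with $O(m+d\log n)$ membership queries.*

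**Proof** Put $U_i=X\setminus(B_i\cup H)$. For $D\subseteq U_i$, the instance $X\setminus(D\cup\{g_i\})$ contains every head except $g_i$. It is therefore negative exactly when $i\in I$ and $D\cap T_i=\emptyset$.

Taking $D=\emptyset$ decides whether $i\in I$. If it is, one query tells whether $T_i\cap U_i$ has a member not yet found, and binary search locates such a member with at most $L$ more. Each variable found accounts for a separate addition, so at most $2m+d(L+1)$ queries are used in all. ∎

**Theorem 7** *Definite Horn formulas with unique heads can be revised in polynomial time with $O(d\,m^3+d\log n)$ queries.*

**Proof** Apply Lemma 6. Then run REVISE with the following procedure in place of TRIM: for each $i\in I$ in turn, replace $x$ by $x\cap W_i$ if the latter is negative. This procedure needs no parameter $k$, makes at most $m$ queries, and returns a negative subset of $x$ that agrees with $x$ on $H$.

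If the output falsifies target clause $i$, then by $(*)$ so did the current instance $x$ when $i$ was considered. Since $T_i\subseteq W_i$, so did $x\cap W_i$, and the replacement was made. The output is therefore tight, and Lemmas 2 and 3 apply unchanged. The total number of queries is
$$O(m+d\log n)+m^2(m+1)+O(d\,m^3)=O(d\,m^3+d\log n).\qquad∎$$

## 5. Conclusions and Open Questions

Additions to Horn bodies can be handled without identifying them. It is enough to trim examples until they are tight, after which the usual intersections with counterexamples carry out the deletions.

The proof relies on knowing a small set $H$ that contains every head variable of the target. It does not cover edits that introduce heads from outside $H$, or entirely new clauses. Both lie outside the theorems of Goldsmith and Sloan as well. Does the bound of Theorem 5 survive such edits? And what is the optimal dependence on $m$ for a polynomial-time algorithm with Horn hypotheses?

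## References

Hasan Abasi, Nader H. Bshouty, and Hanna Mazzawi. On exact learning monotone DNF from membership queries. In *Algorithmic Learning Theory (ALT 2014)*. Springer, 2014. arXiv:1405.0792.

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Dana Angluin, Michael Frazier, and Leonard Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

Marta Arias, Aaron Feigelson, Roni Khardon, and Rocco A. Servedio. Polynomial certificates for propositional classes. *Information and Computation*, 204(5):816–834, 2006.

Judy Goldsmith and Robert H. Sloan. New Horn revision algorithms. *Journal of Machine Learning Research*, 6:1919–1938, 2005.

Judy Goldsmith, Robert H. Sloan, and György Turán. Theory revision with queries: DNF formulas. *Machine Learning*, 47(2/3):257–295, 2002.

Judy Goldsmith, Robert H. Sloan, Balázs Szörényi, and György Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156:139–176, 2004.
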